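\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\fA}{\mathfrak{A}}

\begin{document}
\title{Sharp Constants for Separated Noisy Permutation Channels with Zero Entries, and the BSC to Within One Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M^*(n,\epsilon)$ be the largest size of a code with blocklength $n$ and average error probability at most $\epsilon\in(0,1)$ for a \textit{noisy permutation channel}. Published refined bounds assume a strictly positive channel matrix and leave a gap in the constant term of $\log M^*$. For every matrix of rank at least two, with any pattern of zeros, we prove
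$\log M^*(n,\epsilon)\le C_W\log n+\kappa\log\log n+\log\Xi(\epsilon)+o(1)$.
Here $C_W$ and $\kappa$ are given by linear algebra, and $\Xi$ by a Gaussian constellation problem. Equality holds whenever the matrix is \textit{separated}. This finite condition covers all matrices in which any two rows share an output, among them strictly positive, erasure and Z-channels. It also covers a $3\times3$ channel whose optimal code size is an explicit constant times $n\ln n$, to first order. Without separation the bound is tight up to $O(1)$. For strictly positive matrices of rank two, including the binary symmetric channel (BSC), we go past the constant term and show $M^*(n,\epsilon)=\lfloor a\sqrt n+b+o(1)\rfloor$ with explicit $a$ and $b$. This gives the exact integer $M^*$ for a set of blocklengths of density one.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the \textit{noisy permutation channel} of Makur \cite{makur}, a codeword is sent through a discrete memoryless channel (DMC) $W$ and the received letters are shuffled uniformly. The model describes multipath networks and DNA storage, where order is lost. The receiver learns only a histogram, so the optimal code size $M^*(n,\epsilon)$ grows polynomially in $n$.

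Makur showed that the exponent $(\mathsf{rank}(W)-1)/2$ is achievable. Tang and Polyanskiy \cite{tang} proved the matching weak converse for strictly positive $W$, and found the capacity of some channels with zeros, such as erasure and Z-channels. At fixed error probability, the main theorem of Feng, Wang, Lv, Li, Wang and Jin \cite{source} states that, for strictly positive $W$ with output alphabet $\cY$,
\begin{equation}\label{eq:source}
\log M^*(n,\epsilon)\le\frac{|\cY|-1}{2}\log n+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+O(\log\log n),
\end{equation}
where $nV_\epsilon$ is bounded. Lower bounds followed in \cite{lower}. The closest work is that of Feng, Lv, Li and Jin \cite{volume}. For strictly positive $W$ they bound $\log M^*$ on both sides by $\frac12(\mathsf{rank}(W)-1)\log n+\text{const}+o(1)$, with two constants that are not claimed to match.

Positivity is more than a technical convenience in these results. When $W$ has zeros, the noise in the histogram degenerates near faces of the input simplex. A single face can then hold a positive fraction of an optimal code, and letters used $n^a$ times can matter for all $a\in(0,1)$ at once. Moreover, the number of messages is only polynomial in $n$, so it is reasonable to ask for the integer $M^*$ itself. Our contributions are the following.
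\begin{itemize}
\item For every DMC of rank at least two, we replace \eqref{eq:source} by a converse with remainder $o(1)$. We prove that it is attained by every separated DMC, so that $M^*\sim\Xi(\epsilon)n^{C_W}(\log n)^\kappa$ (Theorem~\ref{thm:main}). Strictly positive matrices are the simplest case.
\item Under a linear independence and support condition we express $\Xi$ through Fisher volumes (Theorem~\ref{thm:volume}). We evaluate it for four channels with zeros.
\item For strictly positive matrices of rank two, we determine $M^*$ to within one codeword for all large $n$, and exactly for almost all $n$ (Theorem~\ref{thm:two}).
\end{itemize}
For matrices that are not separated, our upper and lower bounds on $\log M^*$ differ by a constant, and we do not prove that the normalized code size converges.

Several ideas come from elsewhere. The local problem is a variant of Poltyrev's infinite constellations \cite{poltyrev}. Cutting space into cubes and allocating points among them is the method of high-resolution quantization \cite{zador}. Fisher volume as a count of distinguishable distributions appears in \cite{bala,volume}, and constellations equally spaced in Fisher length appear in \cite{yang}. Shvets \cite{shvets} identified the fixed-composition Fisher information of a shuffled binary-input channel, which differs from the i.i.d.\ one. Total variation limit theorems for histograms were developed in \cite{valiant,ddkt,dks}.

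Section~\ref{sec:model} gives the definitions and Section~\ref{sec:main} the general theorem. Section~\ref{sec:explicit} contains the explicit results, Section~\ref{sec:num} some numerical values, and Section~\ref{sec:end} the open questions. Longer proofs are in the appendices.

\subsection{Notation}
Logarithms $\log$ are binary, and $\alpha=1-\epsilon$. The standard normal density is $\phi$, its distribution function is $\Phi$, and $Q=1-\Phi$. The unit vectors of $\R^{\cY}$ are $e_y$. For $v\in\R^\cY$ and $Z\subseteq\cY$, we put $v(Z)=\sum_{y\in Z}v_y$, and $v1_Z$ is $v$ with its entries outside $Z$ set to zero. The \textit{total} of a vector is the sum of its entries. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $n$ or on the codeword. Between matrices they refer to the positive semidefinite order. Interiors of polytopes are relative interiors.

\section{System Model and Preliminaries}\label{sec:model}
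\subsection{Codes for Noisy Permutation Channels}
The alphabets $\cX,\cY$ are finite and $W$ has rows $W_x$. We assume that $\mathsf{rank}(W)\ge2$, and we delete zero columns. A codeword matters only through its vector of letter counts $u\in\Z_+^\cX$, which has total $n$. The output histogram $\sH_u$ is a sufficient statistic. Its law $P_u$ has mean $uW$ and covariance
\[
\Sigma(u)=\sum_xu_x\Sigma_x,\qquad \Sigma_x=\mathrm{diag}(W_x)-W_xW_x^{\top}.
\]
A code $\mathcal C$ is a list of count vectors. Its \textit{score} is $\sigma(\mathcal C)=\sum_s\max_{u\in\mathcal C}P_u(s)$. Maximum likelihood decoding succeeds with probability $\sigma(\mathcal C)/|\mathcal C|$, so $M^*(n,\epsilon)$ is the largest $|\mathcal C|$ with $\sigma(\mathcal C)\ge\alpha|\mathcal C|$. Changing each law by at most $\eta$ in $L^1$ changes the score by at most $\eta|\mathcal C|$.

For $\lambda>0$ and a set $\mathcal U$ of count vectors of total $n$, put
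\[
F_n(\lambda,\mathcal U)=\max_{\mathcal C\subseteq\mathcal U}\{\sigma(\mathcal C)-\lambda|\mathcal C|\}.
\]
This is nonnegative, monotone and subadditive in $\mathcal U$. We omit $\mathcal U$ when it contains all such vectors. Clearly
\begin{equation}\label{eq:weak}
(\alpha-\lambda)M^*(n,\epsilon)\le F_n(\lambda).
\end{equation}

\subsection{Critical Sets and Chains}
Let $S\subseteq\cX$. Write $Y(S)$ for the set of outputs reachable from $S$, $V(S)$ for the span of its rows, and $r(S)=\dim V(S)$. Join two outputs if one letter of $S$ can produce both. This splits $Y(S)$ into $k(S)$ \textit{components}. Let $N(S)$ be the space of vectors supported on $Y(S)$ that sum to zero on each component. It is the range of $\sum_{x\in S}\Sigma_x$. With $U(S)=V(S)\cap N(S)$ we have
\begin{equation}\label{eq:dims}
V(S)+N(S)=\R^{Y(S)},\qquad \dim U(S)=r(S)-k(S).
\end{equation}
The \textit{closure} of $S$ is $\{x:W_x\in V(S),\ N(\{x\})\subseteq N(S)\}$. It has the same $V$, $N$ and $Y$ as $S$. Put
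\[
h^*=\max_S\,[r(S)+k(S)],\qquad C_W=h^*/2-1\ \ge\ 1/2 .
\]
A set is \textit{critical} if it attains $h^*$ and equals its closure. For critical sets $A\subsetneq B$, write $A\prec B$ if $V(B)\cap N(A)=U(A)$. By \eqref{eq:dims} this is equivalent to
\begin{equation}\label{eq:prec}
V(B)\cap\R^{Y(A)}=V(A).
\end{equation}
It forces $Y(A)\ne Y(B)$: otherwise the two sets would have the same $V$, hence the same $k$ and $N$, and would be equal.

Let $\kappa\ge0$ be the largest integer for which there are critical sets $S_0\prec\dots\prec S_\kappa$. We reserve the word \textit{chain} for a sequence $\bS$ of this maximal length, and we put
\[
a_n=n^{C_W}(\log n)^\kappa .
\]
A chain has input layers $T_j=S_j\setminus S_{j-1}$ and output layers $Z_j=Y(S_j)\setminus Y(S_{j-1})$, where $S_{-1}=\emptyset$. For $p\in[0,\infty)^{S_\kappa}$ define
\[
\theta(p)=\sum_{j=0}^\kappa\sum_{x\in T_j}p_x\,W_x1_{Z_j}.
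\]
The \textit{polytope} $\Omega$ of the chain consists of those $\theta=\theta(p)$ with $\theta(Z_0)=1$ and $1\le\theta(Z_j)\le2$ for $j\ge1$. When $\kappa=0$ it is the convex hull of the rows of $S_0$.

Two distinct chains \textit{overlap} if they have the same $(Z_0,\dots,Z_\kappa)$ and their polytopes satisfy $\dim\Omega=\dim\Omega'=\dim(\Omega\cap\Omega')$. We call $W$ \textit{separated} if no two chains overlap.

\begin{proposition}\label{prop:sep}
If any two rows of $W$ share an output, or if $W$ is block diagonal with blocks of this kind, then $\cX$ is the only critical set. Hence $\kappa=0$ and $W$ is separated. A matrix with linearly independent rows and $\kappa=0$ is also separated.
\end{proposition}
\begin{proof}
The quantity $r+k$ is additive over blocks, and $k=1$ for a nonempty subset of a block. So a maximizer spans the rows of each block and has one component per block. Its closure is $\cX$. In the last case, different chains give different faces of a simplex.
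\end{proof}

\subsection{The Limit Channel of a Chain}
Fix a chain. Write $V_j,N_j,U_j$ for the spaces of $S_j$, and put $S=S_\kappa$, $V=V_\kappa$, $k=k(S)$ and $d=r(S)-1\ge1$. We choose a basis of the vectors of total zero in $\R^\cY$.
\begin{itemize}
\item \textit{Continuous basis vectors.} Write $U_j=U_{j-1}\oplus G_j$. Since $U_j\cap N_{j-1}=U_{j-1}$, we can write $N_j=N_{j-1}\oplus E_j$ with $E_j\supseteq G_j$. Take a basis of each $G_j$ and extend it to $E_j$.
\item \textit{Discrete basis vectors.} Choose letters $x_0,\dots,x_{k-1}\in S$, one for each component. Take $W_{x_i}-W_{x_0}$ for $i\ge1$, and $e_y-W_{x_0}$ for $y\notin Y(S)$.
\end{itemize}
The discrete coordinates of a vector are its sums over components $1,\dots,k-1$ and its entries outside $Y(S)$. The bases of the $G_j$, together with the $W_{x_i}-W_{x_0}$, are the $d$ \textit{signal} basis vectors. They span the vectors of total zero in $V$.

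Let $\mathbb G$ be the group of vectors of total zero with integer discrete coordinates. It carries the product of Lebesgue and counting measure. Put $\Lambda=\mathbb G\cap V$. Let $B_L\subset\mathbb G$ be the set on which the signal coordinates lie in $[0,L)$ and all other coordinates lie in $[-L,L]$.

Next we fix a volume on $\Omega$. Put $R_0=V_0$, and for $j\ge1$ write $V_j=V_{j-1}\oplus R_j$, where $R_j$ consists of vectors of total zero. For $v=\sum_jv_j$ with $v_j\in R_j$, let $\pi_jv=v_j1_{Z_j}$. By \eqref{eq:prec}, $\pi_j$ is injective on $R_j$. Also
\begin{equation}\label{eq:pi}
\pi_jW_x=W_x1_{Z_j}\quad(x\in T_j),\qquad \pi_jW_x=0\quad(x\in S_{j-1}).
\end{equation}
Thus $\sum_j\pi_j$ maps the vectors of total one in $V$ bijectively onto the affine hull $\mathbb A$ of $\Omega$. Let $d\theta$ be the image of Lebesgue measure in the signal coordinates.

Let $K_j(p)$ be the sum over $x\in T_j$ of $p_x$ times the covariance matrix of the $E_j$-coordinates of $e_Y-W_x$, where $Y\sim W_x$. Suppose that every $K_j(p)$ is positive definite, and let $w\in\Z_+^{\cX\setminus S}$ have total $|w|$. We define a probability density $\nu_{p,w}$ on $\mathbb G$ with independent blocks:
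\begin{itemize}
\item the $E_j$-coordinates are $\mathcal N(0,K_j(p))$, for $0\le j\le\kappa$;
\item the discrete coordinates are those of $\sH_w-|w|W_{x_0}$.
\end{itemize}
The vector $w$ accounts for letters that are used a bounded number of times. Let $\mathcal F(\theta)$ be the set of all such densities with $\theta(p)=\theta$. Define
\begin{equation}\label{eq:fL}
f_L(\lambda,\theta)=L^{-d}\sup\Big\{\int_{B_L}\max_{i\le M}\nu_i(y-z_i)\,dy-\lambda M\Big\},
\end{equation}
where the supremum is over $M\ge0$, $\nu_i\in\mathcal F(\theta)$ and $z_i\in\Lambda\cap B_L$. Throughout, $L$ is a power of two. Since $B_{2L}$ contains $2^d$ disjoint $\Lambda$-translates of $B_L$, the values $f_L$ increase to a limit $f$. Put
\[
F_\bS(\lambda)=\frac1{\kappa!}\int_\Omega f(\lambda,\theta)\,d\theta .
\]

Each interior point $\theta$ has a preimage $p$ with positive entries. Mixing with it shows that such $p$ suffice in \eqref{eq:fL}. They can be moved continuously with $\theta$, so $f_L$ is lower semicontinuous in the interior, and hence measurable. A single point at the center of a large $B_L$ shows that $F_\bS(\lambda)>0$ for $\lambda<1$.

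For a nonempty family $\fA$ of chains, define
\begin{equation}\label{eq:Xi}
F_\fA=\sum_{\bS\in\fA}F_\bS,\qquad
\Xi_\fA(\epsilon)=\inf_{0<\lambda<1-\epsilon}\frac{F_\fA(\lambda)}{1-\epsilon-\lambda}.
\end{equation}
We write $\Xi(\epsilon)$ when $\fA$ contains all chains.

\section{Sharp Bounds for Noisy Permutation Channels}\label{sec:main}
The argument has three steps. We first discard the codewords that do not follow a chain. We then cut what remains into cells, in each of which the channel approaches its limit. Finally we add up the cells.

\subsection{Reduction to Chains}
For $S\subseteq\cX$, let $\xi_S$ be uniform on a fixed fundamental parallelepiped of the lattice $N(S)\cap\Z^\cY$, independently of the channel. A histogram $s$ can be recovered from $s+\xi_S$, so adding $\xi_S$ does not change any score.

\begin{lemma}\label{lem:llt}
(i) For all $u$, $\max_sP_u(s)\lesssim\det(I+\Sigma(u))^{-1/2}$.

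(ii) Let $u$ run through count vectors supported on $S$ for which the least eigenvalue of $\Sigma(u)$ on $N(S)$ tends to infinity. Then the total variation distance between $\sH_u+\xi_S$ and $\mathcal N(uW,\Sigma(u))$ tends to zero.
\end{lemma}
Part (ii) is a qualitative form of the theorems in \cite{ddkt,dks}. Appendix~\ref{app:llt} proves both parts.

A \textit{scale vector} $\mm=(m_0,\dots,m_\kappa)$ consists of $m_0=n$ and powers of two $m_1,\dots,m_\kappa$, with $m_{j-1}/m_j\ge\log n$ and $m_\kappa\ge\log n$. There are $(1+o(1))(\log n)^\kappa/\kappa!$ scale vectors. A count vector $u$ of total $n$ is \textit{$b$-regular} for $(\bS,\mm)$ if the numbers $p_x=u_x/m_j$ $(x\in T_j)$ and $w_x=u_x$ $(x\notin S_\kappa)$ satisfy
\begin{equation}\label{eq:reg}
p_x\le b,\qquad w_x\le b,\qquad K_j(p)\succeq I/b\quad(0\le j\le\kappa),
\end{equation}
and if $1\le\theta(p)(Z_j)\le2$ for $j\ge1$.

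\begin{lemma}\label{lem:red}
Fix $\lambda>0$. Then $F_n(\lambda)=O(a_n)$. For every $\eta>0$ there is $b$ such that, for large $n$, the set $\mathcal U$ of vectors that are not $b$-regular for any $(\bS,\mm)$ satisfies $F_n(\lambda,\mathcal U)\le\eta a_n$.
\end{lemma}
The proof is in Appendix~\ref{app:red}.

\subsection{Local Asymptotics}
Fix a chain and a scale vector. Let $D_\mm$ be the linear map that multiplies $E_j$ by $\sqrt{m_j}$ and fixes the discrete basis vectors. Put $\Psi_\mm=\sum_jm_j^{-1}\pi_j$. If $u$ has parts $u_S$ on $S$ and $w$ off $S$, its \textit{center} is
\[
\mu(u)=u_SW+|w|W_{x_0}\ \in\ nW_{x_0}+\Lambda .
\]

\begin{lemma}\label{lem:local}
Let $n\to\infty$ along any sequence, with arbitrary scale vectors. Fix $p$ and $w$ with all $K_j(p)$ positive definite.

(i) If $u_x/m_j\to p_x$ on each $T_j$ and $u=w$ off $S$, then $\Psi_\mm\mu(u)\to\theta(p)$, and $D_\mm^{-1}(\sH_u+\xi_S-\mu(u))\to\nu_{p,w}$ in total variation.

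(ii) Suppose that $p$ has positive entries, that $\mu\in nW_{x_0}+\Lambda$, and that $\Psi_\mm\mu\to\theta(p)$. Then there are count vectors $u$ of total $n$ with $D_\mm^{-1}(\sH_u+\xi_S-\mu)\to\nu_{p,w}$ in total variation.
\end{lemma}

Identify $\R^d$ with the span of the signal basis vectors. For $c\in L\Z^d$ put $\mu_c=nW_{x_0}+D_\mm c$. The \textit{cell} $(\bS,\mm,c)$ has the \textit{tile} $\Psi_\mm(\mu_c+D_\mm[0,L)^d)\subset\mathbb A$ and the \textit{window} $\mu_c+D_\mm B_L\subset\R^\cY$.

\begin{lemma}\label{lem:cells}
Fix $L$.

(i) For each $(\bS,\mm)$, the windows are disjoint and the tiles partition $\mathbb A$. Each tile has volume $L^dn^{-C_W}$. The diameters of the tiles tend to zero uniformly in $\mm$.

(ii) Suppose that no two chains of $\fA$ overlap. Then the interior of each of their polytopes has an open subset $\Omega^\circ$ of full measure with the following property. Keep only the cells whose tiles lie in fixed compact subsets of the sets $\Omega^\circ$. Then the least distance between windows with different $(\bS,\mm)$ tends to infinity.
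\end{lemma}
Both lemmas are proved in Appendix~\ref{app:local}.

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Let $W$ be any DMC of rank at least two, and fix $\epsilon\in(0,1)$. Then $0<\Xi(\epsilon)<\infty$ and
\begin{equation}\label{eq:main}
\log M^*(n,\epsilon)\le C_W\log n+\kappa\log\log n+\log\Xi(\epsilon)+o(1).
\end{equation}
If $W$ is separated, \eqref{eq:main} holds with equality. In general, the reverse inequality holds with $\Xi_\fA(\epsilon)>0$ in place of $\Xi(\epsilon)$, for any nonempty family $\fA$ in which no two chains overlap.
\end{theorem}
The proof is in Appendix~\ref{app:main}. For separated $W$, the theorem shows in particular that $\Xi$ does not depend on the choice of bases.

\begin{corollary}\label{cor:share}
If $\mathsf{rank}(W)\ge2$ and any two rows of $W$ share an output, then
\[
\log M^*(n,\epsilon)=\frac{\mathsf{rank}(W)-1}{2}\log n+\log\Xi(\epsilon)+o(1).
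\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:sep}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:share} includes every matrix of rank at least two that is treated in \cite{source,volume}. For these matrices the term $O(\log\log n)$ in \eqref{eq:source} can be replaced by a constant. With zeros, a term of order $\log\log n$ can really be present, as Corollary~\ref{cor:ex} shows.
\end{remark}

\section{Explicit Results for Channels with Zeros and for the BSC}\label{sec:explicit}
Let $f^{(g)}(\lambda)$ be the limit of \eqref{eq:fL} for standard Gaussian noise in $\R^g$, with the cube $[0,L)^g$ in place of $B_L$ and the normalization $L^{-g}$. Put $f^{(0)}(\lambda)=1-\lambda$, and
\[
\rho_g(\epsilon)=\inf_{0<\lambda<\alpha}\frac{f^{(g)}(\lambda)}{\alpha-\lambda}.
\]
These quantities do not depend on the channel. Let $\gamma_1(a)$ be the standard Gaussian measure of a centered interval of length $a$, and $\gamma_2(a)$ that of a centered regular hexagon of area $a$.

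\begin{theorem}\label{thm:volume}
Let $0<\lambda<1$. Suppose that the last set $S$ of a chain has linearly independent rows and that $Y(S)=\cY$. Then $\theta(p)$ determines $p$, and
\[
F_\bS(\lambda)=\mathcal V_\bS\,f^{(g)}(\lambda),\qquad g=r(S)-k(S),\qquad
\mathcal V_\bS=\frac1{\kappa!}\int_\Omega\prod_{j=0}^\kappa\sqrt{\det J_j(p)}\;d\theta ,
\]
where $J_j(p)$ is the principal submatrix of $K_j(p)^{-1}$ on the $G_j$-coordinates. Moreover, for $g=1,2$,
\begin{equation}\label{eq:hex}
f^{(g)}(\lambda)=\sup_{a>0}\frac{\gamma_g(a)-\lambda}{a},\qquad \rho_g(\epsilon)=\frac1{\gamma_g^{-1}(1-\epsilon)} .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:volume}.

\begin{corollary}\label{cor:ex}
Fix $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item For the Z-channel with rows $(1,0)$ and $(\delta,1-\delta)$,
\[
M^*(n,\epsilon)\sim\frac{1}{Q^{-1}(\epsilon/2)}\sqrt{\frac{(1-\delta)n}{\delta}} .
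\]
\item For the $q$-ary erasure channel with erasure probability $\delta$ and $q\ge2$,
\[
M^*(n,\epsilon)\sim\rho_{q-1}(\epsilon)\,\frac{\pi^{q/2}}{\Gamma(q/2)}\Big(\frac{(1-\delta)n}{\delta}\Big)^{(q-1)/2}.
\]
\item For the channel with rows $(\frac12,\frac12,0)$, $(0,\frac12,\frac12)$ and $(0,0,1)$,
\[
M^*(n,\epsilon)\sim n\inf_{0<\lambda<1-\epsilon}\frac{\pi f^{(2)}(\lambda)+1-\lambda}{1-\epsilon-\lambda}.
\]
\item For the channel with rows $(1,0,0)$, $(0,1,0)$ and $(a,b,c)$, where $a,b,c>0$,
\[
M^*(n,\epsilon)\sim\sqrt{\frac{c}{ab}}\;\frac{n\ln n}{\gamma_2^{-1}(1-\epsilon)} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We apply Theorems~\ref{thm:main} and~\ref{thm:volume}. Proposition~\ref{prop:sep} covers the first two channels.

1) Here $g=1$ and $\mathcal V=\int_0^1(1-\delta)(t\delta(1-\delta))^{-1/2}dt=2\sqrt{(1-\delta)/\delta}$. Also $\gamma_1^{-1}(1-\epsilon)=2Q^{-1}(\epsilon/2)$.

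2) On the unerased outputs the mean is $(1-\delta)p$ and the covariance is $\delta(1-\delta)\mathrm{diag}(p)$. So $\mathcal V$ is the volume of the simplex in the metric $\frac{1-\delta}{\delta}\sum_xdp_x^2/p_x$, which is a Dirichlet integral.

3) The critical sets are $\{1,3\}$ and $\{1,2,3\}$, with $h^*=4$. Both reach every output, so $\kappa=0$, and $W$ is separated by Proposition~\ref{prop:sep}. The first set has $g=0$ and $\mathcal V=1$. For the second, $g=2$. Using outputs $1$ and $3$ as coordinates gives $K_0=\mathrm{diag}(p_1,p_2)/4$ and $d\theta=dp_1dp_2/4$. Hence $\mathcal V=\int_{p_1+p_2\le1}(p_1p_2)^{-1/2}dp_1dp_2=\pi$.

4) The only chain is $\{1,2\}\prec\{1,2,3\}$, so $C_W=\kappa=1$ and $g=2$. We have $E_0=0$. Using outputs $2$ and $3$ as coordinates gives $\det K_1=abc\,p_3^2$, with $\theta_3=cp_3$. Hence $\mathcal V=\int_0^1\!\int_1^2c\,(\theta_3\sqrt{abc})^{-1}d\theta_3\,d\theta_2=\sqrt{c/(ab)}\,\ln2$.
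\end{proof}

We now go past the constant term. Let $W$ be strictly positive of rank two. Its rows lie on a segment, whose endpoints are two rows $W_0$ and $W_1$. Delete the last output coordinate, so that $\ell=|\cY|-1$ coordinates remain, and put
\[
v=W_1-W_0,\qquad \Sigma_t=(1-t)\Sigma_0+t\Sigma_1,\qquad J(t)=v^\top\Sigma_t^{-1}v,\qquad \mathcal V=\int_0^1\sqrt{J(t)}\,dt .
\]
The function $J$ is the Fisher constant of \cite{shvets}. For the BSC with crossover probability $\delta\notin\{0,\frac12,1\}$, we get $\mathcal V=|1-2\delta|/\sqrt{\delta(1-\delta)}$.

\begin{theorem}\label{thm:two}
Let $W$ be strictly positive of rank two, and fix $\epsilon\in(0,1)$. Put $z=Q^{-1}(\epsilon/2)$ and
\begin{equation}\label{eq:Mbar}
\overline M_n=\frac{\mathcal V\sqrt n}{2z}+1+\frac{\epsilon}{2z\phi(z)} .
\end{equation}
There is a sequence $\zeta_n=O(n^{-1/2}(\log n)^{\ell/2})$ such that, for large $n$,
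\[
\lfloor\overline M_n-\zeta_n\rfloor\le M^*(n,\epsilon)\le\lfloor\overline M_n+\zeta_n\rfloor .
\]
In particular, $M^*(n,\epsilon)=\lfloor\overline M_n\rfloor$ for a set of $n$ of natural density one.
\end{theorem}
The proof is in Appendix~\ref{app:two} and does not use Theorem~\ref{thm:main}.

\section{Numerical Results}\label{sec:num}
The table evaluates \eqref{eq:Mbar} for the four BSC settings considered in \cite{source}. We have not made the constant in $\zeta_n$ explicit, so the entries are asymptotic formulas and are not certified at any particular blocklength.
\begin{center}
\begin{tabular}{c|cc}
 & $\epsilon=10^{-3}$ & $\epsilon=10^{-4}$\\ \hline
$\delta=0.11$ & $0.3788\sqrt n+1.0855$ & $0.3204\sqrt n+1.0624$\\
$\delta=0.22$ & $0.2054\sqrt n+1.0855$ & $0.1737\sqrt n+1.0624$
\end{tabular}
\end{center}
The error probability enters the constant term of $\log M^*$ through $-\log Q^{-1}(\epsilon/2)$. This varies much more slowly than the multiple of $\Phi^{-1}(\epsilon)$ in \eqref{eq:source}.

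\section{Conclusion}\label{sec:end}
We have found the optimal code size up to a factor $1+o(1)$ for separated channels of rank at least two. For strictly positive channels of rank two and large $n$, we have found it to within one codeword.

Two questions remain. The first concerns overlapping chains, which occur for example for the rows $(1,0,0)$, $(0,1,0)$, $(0,\frac12,\frac12)$, $(\frac12,0,\frac12)$. Codewords whose noise lies in different subspaces then compete for the same histograms, and \eqref{eq:Xi} ignores this competition. The second is to find the term after the constant when the rank exceeds two.

\appendices

\section{Proof of Lemma \ref{lem:llt}}\label{app:llt}
For a pair $e=\{y,y'\}$ of distinct outputs, put $\omega_e=\sum_xu_xW_x(y)W_x(y')$ and $t_e=t_y-t_{y'}$. Then $t^\top\Sigma(u)t=\sum_e\omega_et_e^2$. The squared modulus of the characteristic function of one output of the letter $x$ is $1-2\sum_eW_x(y)W_x(y')(1-\cos t_e)$. Therefore
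\[
|\mathbb E\,e^{it\cdot\sH_u}|\le\exp\Big(-\sum_e\omega_e(1-\cos t_e)\Big).
\]
Let $\mathcal E$ be a spanning forest of maximum weight in the graph of pairs with $\omega_e>0$. Any other edge weighs no more than each edge on the forest path between its endpoints. Hence
\begin{equation}\label{eq:forest}
t^\top\Sigma(u)t\asymp\sum_{e\in\mathcal E}\omega_et_e^2 .
\end{equation}
The vectors $e_y-e_{y'}$ of the forest edges are a basis of a lattice, one coset of which supports $P_u$. The dual coordinates are $(t_e)_{e\in\mathcal E}$. On $[-\pi,\pi]^{\mathcal E}$, the characteristic function is at most $\exp(-2\pi^{-2}\sum_{\mathcal E}\omega_et_e^2)$ in modulus. Fourier inversion gives $P_u(s)\lesssim\prod_{\mathcal E}(1+\omega_e)^{-1/2}$. By \eqref{eq:forest}, $\det(I+\Sigma(u))\lesssim\prod_{\mathcal E}(1+\omega_e)$. This proves (i).

For (ii) we may pass to subsequences, so let $\mathcal E$ be fixed. Its lattice is $N(S)\cap\Z^\cY$, and \eqref{eq:forest} shows that $\omega_e\to\infty$ on $\mathcal E$. Divide the $e$th coordinate of $\sH_u-uW$ by $\sqrt{\omega_e}$. By \eqref{eq:forest}, we may assume that the resulting covariance has a positive definite limit. The independent summands are uniformly $o(1)$, so the characteristic functions converge to the Gaussian one. They are dominated by $\exp(-2\pi^{-2}|t|^2)$ on the rescaled cube. By inversion, the rescaled probability mass function converges uniformly to the Gaussian density. The rescaled $\xi_S$ is $o(1)$, so the density of the smoothed vector converges pointwise. Scheff\'e's lemma gives convergence in $L^1$. \hfill$\square$

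\section{Proof of Lemma \ref{lem:red}}\label{app:red}
We may assume $\lambda<1$. Put $a=|\cX|$ and $H=\lfloor\log(n/a)\rfloor$. The \textit{profile} of $u$ is the decreasing sequence of nonempty sets
\[
X_t=\text{the closure of }\{x:u_x\ge2^t\},\qquad 1\le t\le H.
\]
Put $X_t=\emptyset$ for $t>H$. The \textit{defect} of the profile is
\[
\Delta=\sum_{t=1}^H\big[h^*-r(X_t)-k(X_t)\big]
+\sum_{t=1}^H\big[\dim\big(V(X_{\lceil t/2\rceil})\cap N(X_t)\big)-\dim U(X_t)\big].
\]
Every bracket is a nonnegative integer.

\textit{Step 1: one profile.} Write $\Pi_E$ for the orthogonal projection onto $E$, and set
\[
\mathsf A=I+\sum_{t=1}^H2^t\,\Pi_{N(X_t)},\qquad
\mathsf B=I+\sum_{t=1}^{2H}2^t\,\Pi_{N(X_t)+V(X_{\lceil t/2\rceil})}.
\]
Only finitely many subspaces occur. Hence $\sum_{x\in S}\Sigma_x\asymp\Pi_{N(S)}$, $\sum_{x\in S}W_xW_x^\top\asymp\Pi_{V(S)}$ and $\Pi_E+\Pi_{E'}\asymp\Pi_{E+E'}$, with constants depending only on $W$. Expanding $u_x$ and $u_x^2$ dyadically, we find for every $u$ with this profile that
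\[
I+\Sigma(u)\asymp\mathsf A,\qquad
\mathbb E\,\sH_u\sH_u^\top\lesssim I+\Sigma(u)+\sum_xu_x^2W_xW_x^\top\asymp\mathsf B .
\]
By Markov's inequality, there is $c_0$ such that each of these $P_u$ gives mass at least $1-\lambda$ to the ellipsoid $\{s:s^\top\mathsf B^{-1}s\le c_0/\lambda\}$.

Since $\mathsf B\succeq I$, any fixed dilate of this ellipsoid contains $O(\sqrt{\det\mathsf B})$ integer points. Choose $x\in X_H$ and, for $1\le i\le n$, an integer vector $v_i=iW_x+O(1)$ of total $i$. Then $v_i^\top\mathsf B^{-1}v_i=O(1)$. Translate the integer points of total $n$ in the ellipsoid by each $v_i$. The $n$ translates are disjoint and lie in a fixed dilate. So there are $O(\sqrt{\det\mathsf B}/n)$ such points. By Lemma~\ref{lem:llt}(i), a code with this profile has score at most
\[
\lambda|\mathcal C|+O\big(n^{-1}\sqrt{\det\mathsf B/\det\mathsf A}\big).
\]
The subspaces in $\mathsf A$ are nested, so $\log\det\mathsf A$ is the sum of their dimensions up to $O(1)$. The same holds for $\mathsf B$. Using \eqref{eq:dims},
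\[
\log\frac{\det\mathsf B}{\det\mathsf A}
=\sum_{t=1}^H\big[2r(X_t)-\dim\big(V(X_{\lceil t/2\rceil})\cap N(X_t)\big)\big]+O(1)
=h^*H-\Delta+O(1).
\]
Thus the set $\mathcal U$ of vectors with a given profile satisfies
\begin{equation}\label{eq:profile}
F_n(\lambda,\mathcal U)\lesssim n^{C_W}2^{-\Delta/2}.
\end{equation}

\textit{Step 2: counting profiles.} A profile has at most $a$ runs of equal sets. Consider the $a+1$ disjoint intervals $(\tau,(a+1)\tau]$ with $\tau=(\Delta+1)(a+1)^i$, $0\le i\le a$. One of them contains no run length. Fix that $\tau$, and call a run \textit{long} if its length exceeds $(a+1)\tau$. The other runs have length at most $\tau$.

The set of a long run is critical, because the run is longer than $\Delta$. Let $A\subsetneq B$ be the sets of two successive long runs. Suppose that the run of $A$ starts at $t'+1$ and the run of $B$ ends at $t''$. Then $0\le t'-t''\le a\tau$ and $t''>(a+1)\tau$. For $t'<t\le t'+\tau$ we therefore have $X_t=A$ and $t<2t''$, so that $X_{\lceil t/2\rceil}\supseteq B$. Since $\tau>\Delta$, the second bracket in the defect vanishes for one of these $t$. Hence $A\prec B$.

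It follows that there are at most $\kappa+1$ long runs. The run lengths add up to $H$, so the number of profiles with defect $\Delta$ is $O((\Delta+1)^aH^\kappa)$. Summing \eqref{eq:profile} gives $F_n(\lambda)=O(a_n)$. It also gives $\Delta_0$ such that the profiles with $\Delta>\Delta_0$ contribute at most $\eta a_n/2$.

Among profiles with $\Delta\le\Delta_0$, consider those with fewer than $\kappa+1$ runs longer than $\sqrt H$. For large $n$ there are none if $\kappa=0$, and $O(H^{\kappa-1/2})$ otherwise. They contribute $o(a_n)$.

\textit{Step 3: the remaining vectors are regular.} A remaining profile has $\kappa+1$ runs longer than $\sqrt H$, and their sets form a chain. Its other runs have total length bounded in terms of $\Delta_0$. Let $t_j$ be the last index in the run of $S_j$. Then $2^{t_0}\asymp n$, $t_{j-1}-t_j\ge\sqrt H$ and $t_\kappa\ge\sqrt H$.

For $j\ge1$, a letter of $T_j$ is absent from the first set in the run of $S_{j-1}$. So $u_x\lesssim2^{t_j}$ on $T_j$, and this also holds for $j=0$. In the same way, $u_x\lesssim1$ off $S_\kappa$.

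The letters with $u_x\ge2^{t_j}$ have closure $S_j$. Those among them that lie in $T_j$ therefore generate $N_j$ modulo $N_{j-1}$, and they reach $Z_j$. Hence $K_j(u_S)\gtrsim2^{t_j}I$ and $\sum_{x\in T_j}u_xW_x(Z_j)\asymp2^{t_j}$. For $j\ge1$, let $m_j$ be the power of two for which the last sum lies in $[m_j,2m_j)$. For large $n$ this defines a scale vector, and $u$ is $b$-regular with $b$ depending only on $\Delta_0$ and the fixed data. \hfill$\square$

\section{Proofs of Lemmas \ref{lem:local} and \ref{lem:cells}}\label{app:local}
\begin{proof}[Proof of Lemma \ref{lem:local}]
(i) By \eqref{eq:pi},
\begin{equation}\label{eq:tri}
\pi_j\mu(u)=\sum_{x\in T_j}u_xW_x1_{Z_j}+\sum_{i>j}\sum_{x\in T_i}u_x\pi_jW_x+|w|\pi_jW_{x_0}.
\end{equation}
The last two terms are $o(m_j)$, so $\Psi_\mm\mu(u)\to\theta(p)$.

Write $\sH_u-\mu(u)$ as the independent sum of $\sH_{u_S}-u_SW$ and $\sH_w-|w|W_{x_0}$. The centered output of a letter in $T_i$ lies in $E_0\oplus\dots\oplus E_i$. After we apply $D_\mm^{-1}$, these letters contribute $O(m_i/\sqrt{m_jm_{j'}})$ to the covariance block $(j,j')$, where $j,j'\le i$. This tends to zero unless $j=j'=i$. The rescaled covariance of the first summand thus tends to the block diagonal matrix with blocks $K_j(p)$. In particular, the least eigenvalue of $\Sigma(u_S)$ on $N(S)$ is $\gtrsim m_\kappa$, and Lemma~\ref{lem:llt}(ii) applies.

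The second summand takes finitely many values. The map $D_\mm^{-1}$ fixes its discrete coordinates and sends its continuous coordinates to zero in the limit. Translation is continuous in $L^1$, and (i) follows.

(ii) The vectors $W_x1_{Z_j}$, $x\in T_j$, span $\pi_jV$. Using \eqref{eq:tri}, solve $\pi_j\mu(u)=\pi_j\mu$ for $j=\kappa,\kappa-1,\dots,0$ in turn. This gives real numbers $u_x=m_j(p_x+o(1))$ with $\mu(u)=\mu$, and they are positive for large $n$.

The sum of the $u_x$ over the letters of one component of $S$ is the sum of $\mu-|w|W_{x_0}$ over that component, which is an integer. Round each $u_x$ up or down so that these sums are preserved. The total, including $w$, is $n$. The center moves by a bounded vector in $N(S)$, whose image under $D_\mm^{-1}$ tends to zero. Now apply (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
(i) Disjointness and the partition property hold by construction. Put $\varrho_j=r(S_j)-r(S_{j-1})$. Since $r+k$ is constant along the chain, \eqref{eq:dims} gives $\dim G_j=2\varrho_j$ for $j\ge1$. On the signal space, $D_\mm$ therefore multiplies volume by
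\[
n^{(r(S_0)-k(S_0))/2}\prod_{j\ge1}m_j^{\varrho_j},
\]
while $\Psi_\mm$ multiplies it by $n^{-(r(S_0)-1)}\prod_{j\ge1}m_j^{-\varrho_j}$. The product is $n^{-C_W}$. Finally, $\pi_jG_i=0$ for $j>i$, and $\sqrt{m_i}/m_j\le m_\kappa^{-1/2}$ for $j\le i$. So the tiles have diameter $O(Lm_\kappa^{-1/2})$.

(ii) If two chains of $\fA$ have the same output layers, the intersection of their polytopes is a closed null set in at least one of the two. Remove it from that one. Do this for all pairs, and remove the boundaries, to obtain the sets $\Omega^\circ$.

Take a sequence of kept cells of one chain whose tiles shrink to $\theta\in\Omega^\circ$, and points $s$ at bounded distance from their windows. Both $R_i$ and $E_i$ are supported on $Y(S_i)$. The $R_i$-component of $\mu_c$ is $O(m_i)$, and the $E_i$-component of a vector in $D_\mm B_L$ is $O(\sqrt{m_i})$. Therefore
\begin{equation}\label{eq:visible}
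s1_{Z_j}/m_j\to\theta1_{Z_j}\quad(0\le j\le\kappa),\qquad s_y=O(1)\quad(y\notin Y(S)).
\end{equation}
As $\theta$ is interior, it is positive on each $Z_j$, and $1<\theta(Z_j)<2$ for $j\ge1$.

If the claim failed, then along a subsequence the same points $s$ would satisfy \eqref{eq:visible} for two different pairs $(\bS,\mm)$ and $(\bS',\mm')$, with limits $\theta$ and $\theta'$. Grouping the entries of $s$ by order of magnitude gives $Z_j=Z'_j$ for all $j$. The ratio $m_j/m_j'$ is a power of two with a limit in $(1/2,2)$, so eventually $\mm=\mm'$. Then $\theta=\theta'$, and the choice of the sets $\Omega^\circ$ forces $\bS=\bS'$. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Converse}
Fix $0<\lambda'<\lambda<\alpha$ and $\eta>0$, and take $b$ from Lemma~\ref{lem:red}. Fix a chain and $L$. Let $\mathcal F_b(\theta)$ consist of the densities $\nu_{p,w}\in\mathcal F(\theta)$ that obey \eqref{eq:reg}. All of them, for all $\theta\in\Omega$, lie below one function $c_1e^{-c_2|y|^2}$. For any list of such densities and any $z_i\in\Lambda\cap B_L$, it follows that
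\[
\max_i\nu_i(y-z_i)\le c_1\exp\big(-c_2\,\mathrm{dist}(y,\Lambda\cap B_L)^2\big).
\]
Whatever the length of the list, we thus have
\begin{equation}\label{eq:env}
\int_{\mathbb G}\max_i\nu_i(y-z_i)\,dy=O_b(L^d),\qquad
\int_{\mathbb G\setminus B_L}\max_i\nu_i(y-z_i)\,dy=O_b(L^{d-1}).
\end{equation}

For $\theta\in\mathbb A$ and a scale vector $\mm$, let $c$ index the tile that contains $\theta$. Let $\mathcal U_\mm(\theta)$ be the set of vectors $u$ that are $b$-regular for $(\bS,\mm)$ and have $\Psi_\mm\mu(u)$ in that tile. For these vectors, $z(u)=D_\mm^{-1}(\mu(u)-\mu_c)$ lies in $\Lambda\cap B_L$. Put
\[
\varphi_n(\theta)=\max_\mm F_n(\lambda,\mathcal U_\mm(\theta)).
\]
These functions vanish outside a fixed bounded set.

Every sequence of $b$-regular vectors has a subsequence to which Lemma~\ref{lem:local}(i) applies. Hence, uniformly in $\theta$, $\mm$ and $u\in\mathcal U_\mm(\theta)$, the law of $D_\mm^{-1}(\sH_u+\xi_S-\mu_c)$ is within $o(1)$ in $L^1$ of $\nu(\cdot-z(u))$, for some $\nu\in\bigcup_{\theta'\in\Omega}\mathcal F_b(\theta')$. Once this error is below $\lambda$, \eqref{eq:env} gives $\varphi_n=O_b(L^d)$ uniformly.

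Now fix $\theta$. The tiles shrink to $\theta$, so every subsequential limit $p$ has $\theta(p)=\theta$. If $\theta\notin\Omega$, the sets $\mathcal U_\mm(\theta)$ are therefore empty for large $n$. If $\theta\in\Omega$, we may take $\nu\in\mathcal F_b(\theta)$ above. Once the error is below $\lambda-\lambda'$, \eqref{eq:fL} and \eqref{eq:env} give
\[
\varphi_n(\theta)\le L^df(\lambda',\theta)+O_b(L^{d-1}).
\]

By subadditivity and Lemma~\ref{lem:cells}(i), the regular vectors of this chain contribute to $F_n(\lambda)$ at most
\[
(1+o(1))\frac{(\log n)^\kappa}{\kappa!}\,\frac{n^{C_W}}{L^d}\int_{\mathbb A}\varphi_n\,d\theta
\le a_n\big(F_\bS(\lambda')+O_b(1/L)+o(1)\big).
\]
The inequality is the reverse Fatou lemma. Sum over the chains and add the term $\eta a_n$ from Lemma~\ref{lem:red}. Let $n\to\infty$, then $L\to\infty$, and then $\eta\to0$. With \eqref{eq:weak} we obtain
\[
\limsup_n\frac{M^*(n,\epsilon)}{a_n}\le\frac{\sum_\bS F_\bS(\lambda')}{\alpha-\lambda}.
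\]
Letting $\lambda\downarrow\lambda'$ and taking the infimum over $\lambda'$ proves \eqref{eq:main}. Finiteness of $\Xi$ is shown below.

\subsection{Achievability}
Suppose that no two chains of $\fA$ overlap. Fix $L$ and an integer $R$. For each chain, fix an open set $\Omega'$ with compact closure in $\Omega^\circ$, and keep the cells whose tiles lie in $\Omega'$.

For a kept cell $c$ and $0\le i\le R$, let $\sigma_c(i)\in[0,R]$ be the largest value, over lists of $i$ count vectors of total $n$, of the integral over the window of the maximum of the densities of $\sH_u+\xi_S$. The receiver draws one variable $\xi_S$ for each chain, and tests whether the corresponding smoothed histogram lies in a kept window of that chain. By Lemma~\ref{lem:cells}, at most one window is hit when $n$ is large. The receiver then decodes within that cell. So any numbers $i_c\le R$ give a code with $\sum_ci_c$ words and score at least $\sum_c\sigma_c(i_c)$. In particular,
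\begin{equation}\label{eq:Ftilde}
\widetilde F_n(\lambda):=\sum_c\max_{i\le R}\{\sigma_c(i)-\lambda i\}\le F_n(\lambda).
\end{equation}

Let $f_{L,R}$ be \eqref{eq:fL} with the restriction $M\le R$. Fix $\theta\in\Omega'$ and a list $(\nu_i,z_i)$ in \eqref{eq:fL} whose vectors $p$ are positive. Let $c$ be the cell whose tile contains $\theta$, and apply Lemma~\ref{lem:local}(ii) to each $\mu=\mu_c+D_\mm z_i$. This shows that the term of $c$ in \eqref{eq:Ftilde}, minimized over $\mm$, has lower limit at least $L^df_{L,R}(\lambda,\theta)$. By Lemma~\ref{lem:cells}(i) and Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf_n\frac{\widetilde F_n(\lambda)}{a_n}\ge\sum_{\bS\in\fA}\frac1{\kappa!}\int_{\Omega'}f_{L,R}(\lambda,\theta)\,d\theta .
\end{equation}
By monotone convergence, the right side tends to $F_\fA(\lambda)$ if we let $R\to\infty$, then exhaust $\Omega^\circ$, and then let $L\to\infty$. Taking a single chain and using \eqref{eq:Ftilde} and Lemma~\ref{lem:red}, we see that $F_\bS(\lambda)<\infty$ for all $\lambda>0$. Thus the constant \eqref{eq:Xi} is finite for every nonempty family of chains. It is also positive, being at least $F_\fA(\alpha)/\alpha$.

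It remains to distribute $M$ messages among the cells. Consider the linear program that maximizes $\sum_{c,i}t_{ci}\sigma_c(i)$ subject to
\[
t_{ci}\ge0,\qquad \sum_it_{ci}=1\ \text{ for each }c,\qquad \sum_{c,i}i\,t_{ci}\le M.
\]
By duality its value is $\min_{\lambda\ge0}\{\lambda M+\widetilde F_n(\lambda)\}$. At an optimal vertex, the number of nonzero variables exceeds the number of cells by at most one. So at most one cell is split. Leave that cell empty, and assign arbitrary codewords to the unused messages. We obtain a code of size $M$ with score at least
\begin{equation}\label{eq:lp}
\min_{\lambda\ge0}\{\lambda M+\widetilde F_n(\lambda)\}-R .
\end{equation}

Fix $0<\gamma<\Xi_\fA$, and put $M=\lceil\gamma a_n\rceil$ and $\alpha'=(1+\alpha)/2$. For $0<\lambda\le\alpha'$, \eqref{eq:Xi} and monotonicity give
\[
F_\fA(\lambda)\ge\gamma(\alpha-\lambda)+(1-\gamma/\Xi_\fA)F_\fA(\alpha').
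\]
For $\lambda>\alpha'$ we have $\lambda\gamma>\alpha'\gamma$. Hence there is $\eta\in(0,\epsilon/4)$ such that $\lambda\gamma+F_\fA(\lambda)\ge(\alpha+4\eta)\gamma$ for all $\lambda>0$.

By \eqref{eq:fatou} we can choose $L$, $R$ and the sets $\Omega'$ so that, for large $n$, $\lambda M+\widetilde F_n(\lambda)\ge(\alpha+3\eta)M$ at the finitely many points $\lambda=\eta,2\eta,\dots,\lceil1/\eta\rceil\eta$. Since $\widetilde F_n$ is nonnegative and nonincreasing, $\lambda M+\widetilde F_n(\lambda)\ge(\alpha+2\eta)M$ for all $\lambda\ge0$. So \eqref{eq:lp} exceeds $\alpha M$ for large $n$. This proves $\liminf M^*/a_n\ge\Xi_\fA$. If $W$ is separated, we take all chains for $\fA$. \hfill$\square$

\section{Proof of Theorem \ref{thm:volume}}\label{app:volume}
The linear map $p\mapsto\theta(p)$ has rank $r(S)=|S|$, so it is injective. Fix an interior $\theta$. Since $Y(S)=\cY$, every discrete coordinate is a signal coordinate. So $\nu_{p,w}$ is a mixture of translates of $\nu_{p,0}$ in the discrete signal directions. The integral in \eqref{eq:fL} is convex in each density, so we may replace each mixture by one of these translates. A translate whose center leaves $B_L$ vanishes on $B_L$ and can be dropped. Hence $w=0$ suffices, and the problem splits into $L^{k-1}$ identical Gaussian problems. If $g=0$, one point in each is enough and the limit is $1-\lambda$.

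Let $g\ge1$. As in \eqref{eq:env}, extending the integral in one Gaussian problem to the whole space changes it by $O(L^{g-1})$. Given the non-signal coordinates, the signal coordinates are Gaussian with inverse covariance $J=\bigoplus_jJ_j(p)$, and their conditional means are shifted by the same amount for all $i$. So the non-signal coordinates integrate out. After applying $J^{1/2}$, we have standard Gaussian noise and centers in a parallelepiped of volume $L^g\sqrt{\det J}$.

Cover this parallelepiped with cubes of a fixed side $L'$ and use subadditivity of the score. Likewise, pack it with such cubes and integrate only inside each cube. As $L\to\infty$, the resulting upper and lower bounds per unit volume differ by $O(1/L')$, and both tend to $f^{(g)}(\lambda)$ as $L'\to\infty$. Thus $f(\lambda,\theta)=\sqrt{\det J}\,f^{(g)}(\lambda)$, which is the first assertion.

Now let $g\in\{1,2\}$. In polar coordinates, $\gamma_g'(a)$ is an average of the Gaussian density over the boundary of the dilated body, with weights that do not depend on $a$. It is strictly decreasing, so $\gamma_g$ is strictly concave. We claim that $M$ points in $[0,L)^g$ give an integral of at most $M\gamma_g(L^g/M)$. For $g=1$, a decision interval of length $a_i$ contributes at most $\gamma_1(a_i)$, and Jensen's inequality applies.

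For $g=2$ the claim follows from L.~Fejes T\'oth's theorem on sums of moments \cite{gruber}. It states that if $D$ is a convex polygon with at most six sides and $\psi$ is nonincreasing, then any $M$ points satisfy
\[
\int_D\max_i\psi(|y-z_i|)\,dy\le M\int_{D'}\psi(|y|)\,dy,
\]
where $D'$ is the centered regular hexagon of area $|D|/M$.

This proves the upper bound on $f^{(g)}$ in \eqref{eq:hex}. Tilings by intervals and by hexagons give the lower bound. Finally, put $a^*=\gamma_g^{-1}(\alpha)$. Then $f^{(g)}(\lambda)\ge(\alpha-\lambda)/a^*$ for all $\lambda$. By concavity, equality holds when $\lambda\in(0,\alpha)$ is the intercept of the tangent to $\gamma_g$ at $a^*$. Hence $\rho_g=1/a^*$. \hfill$\square$

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
Every row is a mixture of $W_0$ and $W_1$, and the score is convex in each output law. So codewords over these two letters suffice. Let $P_j$ be the histogram law of a codeword with $j$ ones. For $j\le k$ put
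\[
\beta(j,k)=\sum_s\min\{P_j(s),P_k(s)\},\qquad
\Delta(j,k)=\sqrt n\int_{j/n}^{k/n}\sqrt{J(t)}\,dt .
\]
Let $\tau=n^{-1/2}$ and $\eta_n=(\log n)^{\ell/2}/n$.

\textit{Step 1: an exact error formula.} Fix an output sequence $y^n$ with histogram $s$. Up to a factor independent of $j$, $P_j(s)$ equals the $j$th elementary symmetric polynomial in the positive numbers $W_1(y_i)/W_0(y_i)$, divided by $\binom nj$. By Newton's inequalities \cite{hlp}, this sequence is log-concave in $j$, and hence unimodal. Any unimodal sequence satisfies $\sum_ib_i-\max_ib_i=\sum_i\min\{b_i,b_{i+1}\}$. Summing over $s$ shows that the code $j_0\le\dots\le j_m$ has error probability $P_e$ given by
\begin{equation}\label{eq:exact}
(m+1)P_e=\sum_{i=1}^m\beta(j_{i-1},j_i).
\end{equation}

\textit{Step 2: two codewords.} We show that, uniformly over pairs with $\Delta(j,k)$ bounded,
\begin{equation}\label{eq:pair}
\beta(j,k)=2Q(\Delta(j,k)/2)+O(\eta_n).
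\end{equation}
The point is that there is no term of order $\tau$.

Let $\phi_t$ be the density of $\mathcal N(0,\Sigma_t)$, and put $y=\tau(s-nW_0-ntv)$. First take $t=j/n$. For $|\omega|\le n^{1/6}$, the characteristic function of $y$ under $P_j$ is
\[
\exp\big(-\tfrac12\omega^\top\Sigma_t\omega-i\tau c_t(\omega)+O(\tau^2|\omega|^4)\big),
\]
where $c_t$ is a cubic form that is affine in $t$. By strict positivity, its modulus is at most $e^{-c|\omega|^2}$ on $\sqrt n[-\pi,\pi]^\ell$. Fourier inversion gives, uniformly in $j$ and $s$,
\[
n^{\ell/2}P_j(s)=\phi_t(y)\big(1+\tau H_t(y)\big)+O(\tau^2).
\]
Here $H_t$ is an odd cubic polynomial whose coefficients are smooth in $t\in[0,1]$. Sum the remainder over $|y|\le c'\sqrt{\log n}$ with $c'$ large, and use Hoeffding's inequality outside this ball. The resulting approximation to $P_j$ has $L^1$ error $O(\eta_n)$.

Now take $t=(j+k)/(2n)$ and $h=\tau(k-j)/2$, which is bounded. Define
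\[
a(y,h)=\phi_t(y-hv),\qquad b(y,h)=(\phi_tH_t+h\,\partial_t\phi_t)(y-hv),
\]
and put $A(y)=a(y,h)-a(y,-h)$ and $B(y)=b(y,h)-b(y,-h)$. Since $k/n=t+\tau h$ and $j/n=t-\tau h$, a Taylor expansion in $t$ gives
\begin{equation}\label{eq:riemann}
\|P_k-P_j\|_1=\tau^\ell\sum_y|A(y)+\tau B(y)|+O(\eta_n),
\end{equation}
where $y$ runs over a translate of $\tau\Z^\ell$.

Let $G$ be a smooth, rapidly decreasing function of one variable. The distributional second derivative of $|G|$ is a measure of total mass zero that is bounded below by $-|G''|$. Its total variation is therefore at most $2\int|G''|$. So the trapezoidal rule with mesh $\tau$ integrates $|G|$ with error $O(\tau^2\int|G''|)$. The function $A+\tau B$ and its first two derivatives have uniform Gaussian bounds. Treating one coordinate at a time, we may replace the sum in \eqref{eq:riemann} by $\int|A+\tau B|$ at a cost of $O(\tau^2)$.

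We have $a(-y,-h)=a(y,h)$ and $b(-y,-h)=-b(y,h)$. So $A$ is odd and $B$ is even. Averaging over $\pm y$ gives
\[
\int|A+\tau B|=\int\max\{|A|,\tau|B|\}=\int|A|+\int(\tau|B|-|A|)_+ .
\]
Choose linear coordinates in which $\phi_t$ is standard and $y_1$ is proportional to $v^\top\Sigma_t^{-1}y$. The identity $|A|=2\phi_t\,e^{-h^2J(t)/2}|\sinh(h\sqrt{J(t)}\,y_1)|$ gives $|A|\gtrsim h|y_1|\phi_t$. The mean value theorem gives $|B|\lesssim he^{c_1|y|}\phi_t$. The last integral is thus at most a constant times
\[
\mathbb E\big(\tau e^{c_1|Z|}-c_2|Z_1|\big)_+,
\]
where $Z$ is standard normal. This is $O(\tau^2)$. Indeed, on $\{|Z_1|\le1\}$ we integrate over $Z_1$ first, and on $\{|Z_1|>1\}$ we use $(x-c_2)_+\le x^2/c_2$.

Finally, $\int|A|=2-4Q(h\sqrt{J(t)})$, and the midpoint rule gives $\Delta(j,k)=2h\sqrt{J(t)}+O(\tau^2)$. Since $\beta(j,k)=1-\frac12\|P_k-P_j\|_1$, this proves \eqref{eq:pair}.

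\textit{Step 3: optimal spacing.} Put $m^\circ=\mathcal V\sqrt n/(2z)$, and let $m$ be an integer at bounded distance from $m^\circ$. Let $\psi(x)=2Q(x/2)$ on $[0,4z]$, and continue $\psi$ along its tangent beyond $4z$. Then $\psi$ is convex and decreasing, lies below $2Q(x/2)$, and is eventually negative. So \eqref{eq:pair} gives $\beta(j,k)\ge\psi(\Delta(j,k))-O(\eta_n)$ for all pairs. The gaps $\Delta(j_{i-1},j_i)$ add up to at most $\mathcal V\sqrt n$. By \eqref{eq:exact} and Jensen's inequality, every code with $m+1$ words satisfies
\begin{equation}\label{eq:jensen}
(m+1)P_e\ge2mQ(zm^\circ/m)-O(\sqrt n\,\eta_n).
\end{equation}

For the other direction, let $t_i$ solve $\int_0^{t_i}\sqrt{J}=i\mathcal V/m$ for $0\le i\le m$, and let $j_i$ be an integer nearest to $nt_i$. Each gap is $\mathcal V\sqrt n/m+O(\tau)$. The gaps add up to exactly $\mathcal V\sqrt n$, because $j_0=0$ and $j_m=n$. When we expand $\sum_i\psi(\Delta(j_{i-1},j_i))$ about the mean gap, the linear terms therefore cancel and the remainder is $O(m\tau^2)$. So this code attains \eqref{eq:jensen} up to $O(\sqrt n\,\eta_n)$.

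Expanding in $m$ about $m^\circ$, where $2Q(z)=\epsilon$, we find that the least error probability $P_e^*$ with $m+1$ words satisfies
\[
(m+1)(P_e^*-\epsilon)=2z\phi(z)(m-m^\circ)-\epsilon+O(\sqrt n\,\eta_n)
=2z\phi(z)\,(m+1-\overline M_n)+O(\sqrt n\,\eta_n).
\]
Take $\zeta_n$ to be a large multiple of $\sqrt n\,\eta_n$. Then the size $\lfloor\overline M_n-\zeta_n\rfloor$ is achievable and the size $\lfloor\overline M_n+\zeta_n\rfloor+1$ is not. No larger size is achievable either, since deleting the worst codeword does not increase the average error probability. The last assertion holds because $\overline M_n$, a positive multiple of $\sqrt n$ plus a constant, is equidistributed modulo one. \hfill$\square$

\end{document}
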